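# The smallest finite approximations to the density estimation experiment

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from an $\alpha$-smooth density on $[0,1]^d$ is to be replaced by a statistic with finitely many values, at a loss of at most $\varepsilon$ in Le Cam's deficiency. We find how many bits this takes, for every $\alpha$ and $d$, with $\varepsilon$ fixed or polynomially small. For fixed $\varepsilon$ and $\alpha\ge d/2$ the order is $n^{d/(2\alpha)}$ if the densities are bounded below, and $n^{2d/(2\alpha+d)}$ if they may vanish (flatly, when $\alpha>1$). For $\alpha<d/2$ the number of bits is asymptotic to
$$\frac{d-2\alpha}{2\min(\alpha,2)}\;n\log_2 n$$
in both cases, and any such statistic must locate almost all of the individual observations. The upper bounds use rounded wavelet coefficients and positive kernels that move groups of observations while preserving their moments. The lower bounds hold for all randomized statistics.

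**1. Introduction.** The density estimation experiment observes $X=(X_1,\dots,X_n)$ with distribution $P_f^n$, where $f$ is an unknown density on $I=[0,1]^d$. For $\alpha>0$, let $\alpha_0$ be the largest integer less than $\alpha$. The norm $\|f\|_\alpha$ is the maximum of the supremum norms of the derivatives of order at most $\alpha_0$ and the Hölder constants, with exponent $\alpha-\alpha_0$, of those of order $\alpha_0$. We consider two sets of densities,
$$\mathcal F_+=\{f:\|f\|_\alpha\le M,\ f\ge 1/M\},$$
$$\mathcal F=\{f:\|f\|_\alpha\le M,\ |\partial^jf|\le Mf^{1-|j|/\alpha}\text{ for }0<|j|<\alpha\}.$$
Here $M$ is fixed and sufficiently large in terms of $\alpha$ and $d$. The densities in $\mathcal F$ may vanish. The restriction on their derivatives is the flatness condition of Ray and Schmidt-Hieber (2018), and it is empty for $\alpha\le1$.

A finite approximation consists of a randomized map $T$ from $I^n$ to a finite set and a randomized map $D$ back to $I^n$. Neither may depend on $f$. Let $L(\mathcal F)$ be the natural logarithm of the smallest number of values of $T$ for which
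$$\sup_{f\in\mathcal F}\|P_f^nTD-P_f^n\|\le\varepsilon \tag{1.1}$$
is possible, where $\|P-Q\|=\sup_E|P(E)-Q(E)|$. Define $L(\mathcal F_+)$ likewise. Under (1.1) the experiment that observes $T$ is within $\varepsilon$ of the original in the distance of Le Cam (1964). Every procedure, for every loss with values in $[0,1]$, can then be imitated from $T$ with extra risk at most $\varepsilon$. Conversely, any experiment with a finite sample space at distance less than $\varepsilon/2$ gives such a pair $T,D$.

The purpose of this paper is to determine $L$. Throughout, $n\to\infty$ and $\varepsilon=\varepsilon_n$ satisfies $n^{-A}\le\varepsilon\le\varepsilon_0$ for some fixed $A>0$ and $\varepsilon_0<1$. Put
$$m=\Big(\frac{\sqrt n}{\varepsilon}\Big)^{d/\alpha},\qquad m_0=\Big(\frac n\varepsilon\Big)^{2d/(2\alpha+d)}=n\Big(\frac mn\Big)^{2\alpha/(2\alpha+d)},\qquad \beta=\max\Big(1,\frac\alpha2\Big).$$
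The main result, whose two halves are Theorems 1 and 2, is that
$$L(\mathcal F_+)\asymp m\quad\text{and}\quad L(\mathcal F)\asymp m_0\qquad\text{if }m=O(n), \tag{1.2}$$
$$L(\mathcal F_+)\sim L(\mathcal F)\sim\beta\,n\log(m/n)\qquad\text{if }m/n\to\infty. \tag{1.3}$$
In (1.2) the order is determined, and in (1.3) the constant as well.

For example, at fixed $\varepsilon$ a sample from a Lipschitz density on $[0,1]$ needs on the order of $n^{1/2}$ bits if the density is bounded below, and $n^{2/3}$ bits otherwise. For $\alpha<d/2$ the leading term in (1.3) is the same for every fixed $\varepsilon\in(0,1)$. The smallest attainable deficiency therefore falls from nearly one to nearly zero at that number of bits.

Carter (2001) approximated the experiment on $\mathcal F_+$ by a multinomial with $k$ cells, with a view to bounding the number of coefficients that must be kept. On the unit interval his error is of order $\sqrt n\,k^{-\min(\alpha,3/2)}$. For fixed $\varepsilon$ and $\alpha>1$, this gives $L(\mathcal F_+)=O(n^{1/\min(2\alpha,3)}\log n)$. He met two obstacles to using more smoothness: edge effects, and the requirement that kernels be positive. He also left open how to use wavelet coefficients in the density experiment. Section 2 shows how to use them, and neither obstacle matters when $m=O(n)$. When $m/n\to\infty$, edge effects can still be removed, but positivity costs the factor $\beta$, whatever randomization is used. This is a statistical counterpart of the saturation of positive operators at order two (Korovkin (1960)).

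The closest earlier result on $L$ is that of Hayashi and Tan (2018), who call $(T,D)$ a blind code and average the error over a prior. They found the minimal length $(k/2+o(1))\log n$ for regular families with $k$ parameters. Zhu and Lafferty (2018) studied storage for one nonparametric problem, estimation under $L^2$ loss in white noise on $[0,1]$, where $n^{1/(2\alpha+1)}$ bits preserve the minimax rate. We know of no published determination of $L$ for a nonparametric class of densities. Our proofs do not use equivalence with white noise, which fails for rough densities (Brown and Zhang (1998)) and for small ones (Ray and Schmidt-Hieber (2018)).

Constants $C$ may depend on $\alpha,d,M,A,\varepsilon_0$, and other dependence is shown by a subscript. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\|P-Q\|\le H$, and $H^2$ is subadditive over products and bounded by both $2\|P-Q\|$ and the Kullback–Leibler divergence. The inequalities of Chernoff, Hoeffding, McDiarmid and Efron–Stein are in Boucheron, Lugosi and Massart (2013).

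**2. Approximating density estimation by rounded coefficients.** We begin with a class that will also describe the density on a small cube. Fix $M_1\ge1$, on which constants may depend. For $0<\tau\le M_1$, let $\mathcal G(\tau)$ consist of the densities proportional to $e^{p+r}$, where $p$ is a polynomial of total degree at most $\alpha_0$, $\|p\|_\infty\le M_1$ and $\|r\|_\alpha\le\tau$.

Define $L_H(N,\tau,\delta)$ like $L$, for $N$ observations from $\mathcal G(\tau)$ and Hellinger error $\delta\le1$. Put
$$a=\sqrt N\tau/\delta,\qquad \mu=a^{d/\alpha}.$$
Suppose $a\ge1$, and choose a number of dyadic cells $J=2^{\ell_1d}\le\mu$.

As in Barron and Sheu (1991), we expand the logarithm of the density. Let $\Pi_\ell$ be the orthogonal projection on the space $V_\ell$ of functions that are polynomials of degree at most $\alpha_0$ on each dyadic cube of side $2^{-\ell}$. If $\iota$ rescales $I$ onto such a cube, Taylor's theorem gives
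$$\|(r-\Pi_\ell r)\circ\iota\|_\alpha\le C2^{-\ell\alpha}\|r\|_\alpha. \tag{2.4}$$
Let $\varphi_{0j}$ be an orthonormal basis of $V_0$. Rescaling a basis of $V_1\ominus V_0$ gives orthonormal bases $\varphi_{\ell j}$ of $V_\ell\ominus V_{\ell-1}$ (Alpert (1993)). Level $\ell$ has $d_\ell\asymp2^{\ell d}$ elements, and $\sum_j|\varphi_{\ell j}|\le C2^{\ell d/2}$.

For $\ell\le\ell_1$ put $a_\ell=a2^{-\ell\alpha}\ge1$ and
$$S_{\ell j}=N^{-1/2}\sum_i\varphi_{\ell j}(X_i),\qquad \sigma_0=\delta/\sqrt N,\qquad \sigma_\ell=2^{\ell-\ell_1}/a_\ell\quad(\ell\ge1).$$
Round each $S_{\ell j}$ independently to one of the two neighboring multiples of $\sigma_\ell$, so that the result $\bar S_{\ell j}$ has conditional mean $S_{\ell j}$.

Let $B$ be a further randomized statistic with finitely many values, independent of the rounding given $X$. Write $\mathbb P_f$ for the joint distribution of $(X,B,\bar S)$, and $\mathbb P_0$ for the case of the uniform density.

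CONDITION A. *For each $f\in\mathcal G(\tau)$ there is a function $g$ and a probability $\tilde{\mathbb P}$ with*
$$\frac{d\tilde{\mathbb P}}{d\mathbb P_0}=g(B)\exp\sum_iv(X_i),\qquad v=p+\Pi_{\ell_1}r,$$
*such that the distributions of $X$ under $\tilde{\mathbb P}$ and $\mathbb P_f$ are within Hellinger distance $C\delta$, and so are those of $(S,B)$.*

CONDITION B. *There is a set $\mathcal B$ with $\mathbb P_f(B\notin\mathcal B)\le\delta^2$ for all $f\in\mathcal G(\tau)$.*

LEMMA 1. *Under Conditions A and B there is a finite approximation with Hellinger error at most $C\delta$, for which the logarithm of the number of values is at most*
$$\log|\mathcal B|+CJ\log(2\mu/J)+C\log(2N/\delta).$$

PROOF OF LEMMA 1. Let $D$ be the conditional distribution of $X$ given $(\bar S,B)$ under $\mathbb P_0$. Put $t_{\ell j}=\sqrt N\langle v,\varphi_{\ell j}\rangle$, so that $\sum_i v(X_i)=t\cdot S$. By (2.4),
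$$\sum_{\ell,j}\sigma_\ell^2t_{\ell j}^2\le C\delta^2+C\delta^2\sum_{\ell\le\ell_1}4^{\ell-\ell_1}\le C\delta^2.$$
Define a probability $\mathbb P^*$ by $d\mathbb P^*/d\tilde{\mathbb P}=e^{t\cdot(\bar S-S)}/Z$. The rounding is unbiased, so the divergence of $\tilde{\mathbb P}$ from $\mathbb P^*$ is $\log Z$. Hoeffding's lemma bounds this by $C\delta^2$.

The density of $\mathbb P^*$ with respect to $\mathbb P_0$ is a function of $(\bar S,B)$. Hence $D$ recovers the distribution of $X$ exactly under $\mathbb P^*$. By Condition A and the triangle inequality, it recovers $P_f^N$ to within $C\delta$ under $\mathbb P_f$.

It remains to confine $\bar S$ to a small set. The sum $\sum_{\ell,j}|S_{\ell j}-\mathbb E_fS_{\ell j}|$ has mean at most $CJ$, and one observation changes it by at most $C\sqrt{J/N}$. By McDiarmid's inequality it is at most $C(J+\log(1/\delta))$ with probability at least $1-\delta^2$.

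Let $f_p$ be the density proportional to $e^p$. Then $\|f-f_p\|_\alpha\le C\tau$. A fixed net of $(CN)^C$ polynomials contains a $p'$ for which $f_{p'}$ is within $N^{-1/2}$ of $f_p$ in $L^2$. For $\ell\ge1$, (2.4) gives
$$\sqrt N\sum_j|\langle f-f_{p'},\varphi_{\ell j}\rangle|\le C\sqrt{d_\ell}\,(1+\sqrt N\tau2^{-\ell\alpha})\le CJa_\ell.$$
On the event above, $(\bar S_{\ell j})_j$ therefore lies in an $\ell^1$ ball with center determined by $p'$ and radius $\rho_\ell=C(J+\log(1/\delta))a_\ell$. By comparing volumes, this ball contains at most $[e(1+2\rho_\ell/(d_\ell\sigma_\ell))]^{d_\ell}$ points of $\sigma_\ell\mathbb Z^{d_\ell}$. The logarithm of that number is at most
$$Cd_\ell\big[1+\ell_1-\ell+\log(\mu/J)+J^{-1}\log(1/\delta)\big].$$
The sum over $\ell$ is at most $CJ\log(2\mu/J)+C\log(1/\delta)$. The choice of $p'$ and the coefficients of level zero add $C\log(2N/\delta)$.

Send all other values of $\bar S$, and all $B\notin\mathcal B$, to one extra symbol. This adds at most $2\delta$ to the Hellinger error. $\square$

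LEMMA 2. *For all $N\ge1$, $0<\tau\le M_1$ and $0<\delta\le1$,*
$$L_H(N,\tau,\delta)\le CN\log(1+\mu/N)+C\log(2N/\delta).$$

PROOF OF LEMMA 2. By increasing $\tau$ we may assume $a\ge1$. It is enough to achieve error $C\delta$, since $\delta$ can then be replaced by $\delta/C$.

If $\mu\le N$, take $J\asymp\mu$ and $B$ constant. Under $\tilde{\mathbb P}$ let the observations be independent with density proportional to $e^v$. The distances in Condition A are at most $C\sqrt N\tau J^{-\alpha/d}\le C\delta$.

If $\mu>N$, take $J\asymp N$ with $J\le N$. Divide each cell into $k^d$ equal cubes, where $k$ is the least integer with $k^{\min(\alpha,1)}\ge(\mu/N)^{\alpha/d}$. Let $B$ be the counts in these cubes. By (2.4), $p+r$ differs from $v$ plus a step function on the cubes by at most
$$C\tau N^{-\alpha/d}k^{-\min(\alpha,1)}\le C\delta/\sqrt N.$$
This gives Condition A. Taking $\mathcal B$ to be all possible counts gives
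$$\log|\mathcal B|\le\log\binom{N+Jk^d}{N}\le CN\log(2\mu/N).$$
In both cases Lemma 1 finishes the proof. $\square$

**3. Choosing kernels that preserve moments.** To obtain the constant in (1.3), the counts must be replaced by a statistic that is accurate to second order. We use triangular kernels, as Carter (2001) did, with two changes. The knots are graded toward the edges. Also, the kernels act on groups of $K$ observations, along the surfaces on which the moments of the group are constant.

Let $\Phi:I^K\to\mathbb R^q$ list the sums $\sum_{i\le K}x_i^j$ over the multi-indices $0<|j|\le\alpha_0$. The number $q$ does not depend on $K$. Put $\gamma=\min(\alpha,2)$, so that $\alpha/\gamma=\beta$.

A partition of unity $\{b_j\}$ on $I^K$ defines a random index, equal to $j$ with probability $b_j(x)$. Write $F_j=\int Fb_j/\int b_j$, and let $\mathbb E_0$ refer to a uniform $x$. Functions $b_j$ with zero integral are discarded.

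LEMMA 3. *Fix $K\ge\max(q,1)$ and $\rho>0$. There is a set $U_0\subset I^K$ of volume at most $\rho$ with the following property. For each $k\ge1$ there is a nonnegative partition of unity with at most $C_{K,\rho}k^{2Kd}$ elements, all but $C_{K,\rho}k^{Kd+q}$ of which vanish outside $U_0$, such that almost surely*
$$\Big|\sum_iF_ib_i(x)-F(x)\Big|+\big|\mathbb E_0[F\mid\Phi,j]-F_j\big|\le C_{K,\rho}\|F-1\|_\alpha\,k^{-\gamma}. \tag{3.5}$$

PROOF OF LEMMA 3. The first partial derivatives of the vector of nonconstant monomials, taken at all points of $I$, span $\mathbb R^q$. Otherwise a nonconstant polynomial would have zero gradient. Since $K\ge q$, some $q\times q$ minor of the Jacobian of $\Phi$ is thus a nonzero polynomial. Near almost every point, $y=\Phi(x)$ can be completed to smooth coordinates $(y,z)$. If $q=0$, take $z=x$.

Up to a null set, $I^K$ is a countable disjoint union of open cubes on which such coordinates exist. Divide their images into cubes, and keep finitely many. This gives disjoint pieces that cover all but a set $U_0$ of volume at most $\rho$. Each piece is a cube in coordinates $(y,z)$ that are smooth on its closure. Rescale it to the unit cube, where Lebesgue measure in $x$ has a smooth positive density $\omega(y,z)$.

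On $U_0$ use the indicators of its intersections with cubes of side $k^{-2}$. Then (3.5) holds there because $2\min(\alpha,1)\ge\gamma$.

For the other pieces, let $e_0,\dots,e_k$ be the piecewise linear interpolating functions for the knots $t_i=\sin^2(\pi i/2k)$. They satisfy $\sum_i e_i=1$ and $\sum_i t_ie_i(z)=z$. With $t_{-1}=0$ and $t_{k+1}=1$, the centroid of $e_i$ is
$$(t_{i-1}+t_i+t_{i+1})/3=t_i+O(k^{-2}),$$
including at the two ends. Take as the $b_j$ the functions
$$\mathbf 1\{y\in Q\}\prod_le_{i_l}(z_l),$$
where $Q$ runs over a partition into cubes of side $k^{-2}$.

Each support has diameter $O(1/k)$. On it $\omega$ varies by a factor $1+O(1/k)$, so weighting by $\omega$ moves the centroid by $O(k^{-2})$. Now draw $j$ from $x$, and then $x'$ with density proportional to $b_j$. In the coordinates $(y,z)$, the displacement from $x$ to $x'$ is $O(1/k)$ and has mean $O(k^{-2})$. Taylor's theorem bounds the first term of (3.5).

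As a function of $y\in Q$, the conditional expectation
$$\frac{\int F\omega\prod_l e_{i_l}\,dz}{\int\omega\prod_l e_{i_l}\,dz}$$
varies by $O(\|F-1\|_\alpha k^{-2\min(\alpha,1)})$. The number $F_j$ is an average of this function, which bounds the second term. $\square$

LEMMA 4. *For each $\eta>0$ there is a $C_\eta$ such that, if $\mu\ge N\ge C_\eta\log(2/\delta)$, then*
$$L_H(N,\tau,\delta)\le(\beta+\eta)N\log(\mu/N)+C_\eta N.$$

PROOF OF LEMMA 4. Fix a large $K$, and take $2^{-d}N/K^2<J\le N/K^2$. In each cell, rescale the observations to $I$ and divide them, in order of appearance, into groups of $K$. At most $N/K$ observations are left over in all.

Given the cell of every observation, the groups and leftover points are independent. By (2.4), a group has density proportional to $e^{\theta\cdot\Phi}F$, where $\theta$ holds the coefficients of $v$ on the cell and
$$|\theta|\le C,\qquad C_K^{-1}\le F\le C_K,\qquad \|F-1\|_\alpha\le C_K\tau N^{-\alpha/d}.$$
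Choose $\rho$ in Lemma 3, depending on $K$, so that a group falls in $U_0$ with probability at most $1/K$.

Let $B$ consist of the cell counts, the random index of each group, and the cube of side $k^{-2}$ containing each rescaled leftover point.

Under $\mathbb P_f$, a group and its index have joint density proportional to $e^{\theta\cdot\Phi(x)}F(x)b_j(x)$. Define $\tilde{\mathbb P}$ by using $e^{\theta\cdot\Phi(x)}F_jb_j(x)$ instead. For a leftover point, similarly replace $e^{p+r-v}$ by its average on the small cube. Keep the distribution of the cell memberships unchanged. Then $\tilde{\mathbb P}$ has the form required in Condition A.

Before normalization, the ratio of the two marginal densities of $x$ is $\sum_i F_ib_i/F$. For $(\Phi,j)$ the ratio is $F_j/\mathbb E_0[F\mid\Phi,j]$. By (3.5), both are within $C_K\tau N^{-\alpha/d}k^{-\gamma}$ of one. So is the ratio for a leftover point.

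The vector $S$ is a function of the counts, the moments of the groups, and the leftover points. Both distances in Condition A are therefore at most
$$C_K\sqrt N\tau N^{-\alpha/d}k^{-\gamma}=C_K\delta(\mu/N)^{\alpha/d}k^{-\gamma}.$$
They are at most $\delta$ for a $k$ that satisfies
$$d\log k\le\beta\log(\mu/N)+C_K. \tag{3.6}$$

By Hoeffding's inequality, at most $2N/K^2$ groups fall in $U_0$, except with probability $e^{-2N/K^3}\le\delta^2$. The counts and the positions of these groups can be chosen in at most $C^N$ ways. So Condition B holds with
$$\log|\mathcal B|\le C_KN+\Big[\frac NK(Kd+q)+\frac{2N}{K^2}\,2Kd+\frac NK\,2d\Big]\log k\le C_KN+\Big(1+\frac CK\Big)Nd\log k.$$
The other terms in Lemma 1 add at most $CK^{-2}N\log(\mu/N)+C_KN$. Use (3.6) and take $K$ large. Finally, replacing $\delta$ by $\delta/C$ changes $\log\mu$ by only a constant. $\square$

**4. Allowing the density to vanish.** Where $f$ is small there are fewer observations, but $\log f$ can be rougher. A coarse histogram tells us how to balance these effects on each part of $I$.

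THEOREM 1. *If $m=O(n)$, then $L(\mathcal F_+)=O(m)$ and $L(\mathcal F)=O(m_0)$. If $m/n\to\infty$, both are at most $(\beta+o(1))\,n\log(m/n)$.*

PROOF OF THEOREM 1. For a suitable $M_1$ we have $\mathcal F_+\subset\mathcal G(M_1)$, so Lemma 2 gives $L(\mathcal F_+)=O(m)$. Also $\mathcal F_+$ is contained in the class $\mathcal F$ with constant $M^2$. It remains to treat $\mathcal F$.

Put $n_0=\min(n,m_0)$. Divide $I$ into cubes $c$ of side $h$, with $h^{-d}\asymp n_0/\log^4n$, and record the counts $N_c$. This contributes at most $h^{-d}\log(n+1)=o(n_0)$ to $L$. Given the counts, the samples in the cubes are independent. They are reconstructed separately and then merged in random order.

*Cubes with few observations.* If $N_c<\log^2n$, record for each point the subcube of side about $n^{-C}$ that contains it, and reconstruct the point uniformly there. This contributes $O(h^{-d}\log^3n)=o(n_0)$. The expected total variation error is at most $n$ times the $L^1$ distance from $f$ to its averages on the subcubes. For large $C$ this is less than $\varepsilon/4$.

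*The other cubes.* Put $\lambda_c=N_c/(nh^d)$. By Chernoff's inequality, outside an event of probability at most $h^{-d}e^{-(\log^2 n)/6}\le\varepsilon/4$, the average $\bar f_c$ of $f$ on each of these cubes is at least $\lambda_c/2$. The identity
$$m_0^{\alpha/d+1/2}=n/\varepsilon \tag{4.7}$$
shows that
$$h^\alpha/\lambda_c\le nh^{\alpha+d}\le C\max(n^{-\alpha/d},\,\varepsilon m_0^{-1/2})\log^Cn\to0.$$

Let $g$ be $f/\bar f_c$ rescaled from $c$ to $I$, and let $s=h\bar f_c^{-1/\alpha}$, which tends to zero. At a point where $g=1$, flatness gives $|\partial^jg|\le Ms^{|j|}$ for $0<|j|\le\alpha_0$. The Hölder constants of the derivatives of order $\alpha_0$ are at most $Ms^\alpha$. By Taylor's theorem, $g\to1$ uniformly and $|\partial^jg|\le Cs^{|j|}$ on all of $I$.

The chain rule now bounds the Hölder constants of the derivatives of order $\alpha_0$ of $\log g$ by $C(s^\alpha+s^{\alpha_0+1})\le Cs^\alpha$. Subtracting a Taylor polynomial shows that, for large $n$,
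$$g\in\mathcal G(\tau_c),\qquad \tau_c=Ch^\alpha/\lambda_c,\qquad M_1=1.$$
The number $\tau_c$ depends only on the recorded count. Approximate the sample in each such cube with Hellinger error $\delta=\varepsilon h^{d/2}/2$. The combined error is at most $\varepsilon/2$, so (1.1) holds.

*Total size.* The parameter $\mu$ for cube $c$ satisfies
$$\mu_c/N_c=C(m/n)\lambda_c^{-\xi},\qquad \xi=1+d/(2\alpha).$$
The following bounds hold for every vector of counts. Since $\sup_{\lambda>0}\lambda\log(1+y\lambda^{-\xi})=Cy^{1/\xi}$, Lemma 2 gives a total of at most
$$Cn\sum_ch^d\lambda_c\log\big(1+C(m/n)\lambda_c^{-\xi}\big)+Ch^{-d}\log n\le Cn(m/n)^{1/\xi}=Cm_0.$$

If $m/n\to\infty$, use Lemma 4 on the cubes with $\mu_c\ge N_c$. It applies because $N_c\ge\log^2n$ and $\log(1/\delta)=O(\log n)$. On the others, Lemma 2 gives $CN_c$. Since $\lambda\log_+(1/\lambda)\le1$, the total is at most $(\beta+\eta)n\log(m/n)+C_\eta n$, and $\eta$ is arbitrary. $\square$

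**5. Using posterior distributions to compare the samples.** The lower bounds rest on the fact that a reconstructed sample must give nearly the same posterior distribution as the original one. Deficiencies have long been bounded below through Bayes risks (Le Cam (1964), Brown and Zhang (1998)). Our decision problem uses a bounded proper scoring rule, built from a convex function as in Savage (1971).

Let $f_0$ be a positive density equal to $\lambda\le1$ on a cube $R\subset I$. Divide $R$ into $J$ cells of side $h$ with centers $z_c$, where $h^\alpha\le\lambda$. Take a nonzero smooth even function $0\le\chi\le1$ supported in $(-1/2,1/2)^d$, and put
$$\Psi(y)=y\chi(y),\qquad \Psi_c(x)=\Psi((x-z_c)/h).$$
The prior $\pi$ makes the $\theta_c$ independent and uniform on $\{-1,1\}^d$, and
$$f_\theta=f_0\Big(1+\tau\sum_c\theta_c\cdot\Psi_c\Big),\qquad \tau=c_0h^\alpha/\lambda. \tag{5.8}$$
Here $c_0\le1/d$ is a small constant depending on $\chi$. Because $\Psi$ is odd, the probabilities of the cells do not depend on $\theta$.

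Two choices of $f_0$ will be used.

- The first is $f_0=1$, with $R=I$.
- The second is $f_0=\lambda+(1-\lambda)f_1$, with $R=[0,1/2]^d$ and $f_1$ the density proportional to $(x_1-1/2)_+^{\alpha_0+2}$.

Both are flat, uniformly in $\lambda$. The perturbation $f_\theta-f_0$ has norm at most $C_\chi c_0$. On $R$, for $0<|j|<\alpha$,
$$f_\theta\ge\lambda/2,\qquad |\partial^jf_\theta|\le C_\chi c_0h^{\alpha-|j|}\le C_\chi c_0\lambda^{1-|j|/\alpha}.$$
Thus $f_\theta\in\mathcal F$, and with the first choice also $f_\theta\in\mathcal F_+$.

Write $\nu=n\lambda\operatorname{vol}(R)$ and $b=\tau\sqrt\nu$. The posterior given $x\in I^n$ is a product $\pi_x=\bigotimes_c\pi_{x,c}$. For a pair $(x,x')$, call the cell $c$ *$s$-changed* if
$$\min_{\theta_c}\pi_{x,c}(\theta_c)\ge2^{-d-1}\quad\text{and}\quad\|\pi_{x,c}-\pi_{x',c}\|\ge s.$$
From now on $\mathbb P$ includes the draw of $\theta$ from $\pi$. Put $p_0=(1-\varepsilon_0)/4$.

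LEMMA 5. *There are $C_1$ and $k_0$, depending only on $d$ and $\varepsilon_0$, with the following property. Let $X'$ be a randomization of $X$ whose distribution is within $\varepsilon$ of $P_{f_\theta}^n$ for every $\theta$. Let $k\ge k_0$ and $s=C_1\sqrt{\varepsilon b/k}$. Then, with probability at least $p_0/2$, fewer than $k$ cells are $s$-changed for $(X,X')$.*

PROOF OF LEMMA 5. Put
$$\ell(\theta,x)=\frac{\pi_x(\theta)}{\pi(\theta)},\qquad Z=\log\frac{\ell(\theta,X)}{\ell(\theta,X')}.$$
We first show that $Z$ is small with probability at least $p_0$.

Replacing one observation changes $\log\ell$ by at most $C\tau$. It makes no change if both the old and new points are outside $R$. By the Efron–Stein inequality, the variance of $\log\ell(\theta,X)$ given $\theta$ is at most $Cb^2$. So there are intervals $W_\theta$, of common length $w=Cb$, that contain it with probability at least $1-p_0$. The event $E$ that both $\log\ell(\theta,X)$ and $\log\ell(\theta,X')$ lie in $W_\theta$ has probability at least $1-2p_0-\varepsilon\ge2p_0$.

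Let $\phi_\theta(t)$ be $(\log t-\min W_\theta)/w$ truncated to $[0,1]$, and let $G_\theta(t)=\int_0^t\phi_\theta$. Define the score
$$u(\theta,x)=\phi_\theta(\ell(\theta,x))-\sum_\vartheta\pi(\vartheta)\big[t\phi_\vartheta(t)-G_\vartheta(t)\big]_{t=\ell(\vartheta,x)}.$$
The bracket lies in $[0,t]$ and $\sum_\vartheta\pi(\vartheta)\ell(\vartheta,x)=1$. Thus $|u|\le1$, and
$$\mathbb E[u(\theta,X)-u(\theta,X')]\le2\varepsilon.$$

Given $(X,X')$, the parameter has distribution $\pi_X$. Writing $\ell=\ell(\theta,X)$ and $\ell'=\ell(\theta,X')$, the conditional mean of the difference of scores is
$$\sum_\theta\pi(\theta)\big[G_\theta(\ell)-G_\theta(\ell')-\phi_\theta(\ell')(\ell-\ell')\big].$$
Each bracket is nonnegative by convexity, and on $E$ it equals $\ell(Z-1+e^{-Z})/w$. Therefore
$$\mathbb E\big[\mathbf 1_E(Z-1+e^{-Z})\big]\le2w\varepsilon.$$
Since $z-1+e^{-z}\ge\min(z^2,|z|)/3$, Markov's inequality gives
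$$\mathbb P(|Z|\le r)\ge p_0,\qquad r=C(\sqrt{\varepsilon b}+\varepsilon b). \tag{5.9}$$

Now condition on a pair $(X,X')$ with at least $k$ changed cells. Then $Z$ is a sum of the independent variables
$$Z_c=\log[\pi_{X,c}(\theta_c)/\pi_{X',c}(\theta_c)].$$
By (5.9), it is enough to bound the conditional probability of $|Z|\le r$ by $p_0/2$.

Suppose $\varepsilon b\ge1$. The conditional mean of $e^{-Z/2}$ is the product of the Hellinger affinities of the cell posteriors, which is at most $(1-s^2)^{k/2}$. The conditional probability is thus at most
$$e^{r/2-ks^2/2}\le e^{(C-C_1^2/2)\varepsilon b}.$$

Suppose $\varepsilon b<1$. Write $Q(Y,t)=\sup_yP(y\le Y\le y+t)$. The inequality of Kolmogorov and Rogozin (Rogozin (1961)) states that, for independent variables and $0<t\le t'$,
$$Q\Big(\sum_c Z_c,t'\Big)\le C\,\frac{t'}{t}\Big(\sum_c(1-Q(Z_c,t))\Big)^{-1/2}.$$
In a changed cell, $s\le\|\pi_{X,c}-\pi_{X',c}\|\le1-e^{-\max Z_c}$. So $\max Z_c\ge s$, while $\min Z_c\le0$. Each extreme has probability at least $2^{-d-1}$, and hence $Q(Z_c,s/2)\le1-2^{-d-1}$. The conditional probability is at most
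$$\frac{C(r+s)}{s\sqrt k}\le \frac{C}{C_1}+\frac{C}{\sqrt k}.$$
In both cases it suffices to take $C_1$ and $k_0$ large. $\square$

**6. Counting the necessary values.** Suppose $T$ takes $e^L$ values, and let $X'$ be the reconstruction. Bounding the conditional probability of each value of $T$ by one gives, for any measurable set $E$ of pairs,
$$\mathbb P\{(X,X')\in E\}\le e^L\sup_{x'}\mathbb P\{(X,x')\in E\}. \tag{6.10}$$

THEOREM 2. *If $m=O(n)$, then $L(\mathcal F_+)/m$ and $L(\mathcal F)/m_0$ are bounded away from zero for large $n$. If $m/n\to\infty$, both $L(\mathcal F_+)$ and $L(\mathcal F)$ are at least $(\beta-o(1))\,n\log(m/n)$.*

The two cases are proved in turn.

6.1. *The case $m=O(n)$.* Fix $\chi$, and let $\kappa$ be a small constant.

For $\mathcal F_+$, take $f_0=1$ and $J\sim\kappa m$. Then $\nu=n$ and $b\asymp\kappa^{-\alpha/d}\varepsilon$. This choice also serves for $\mathcal F$ when $m\ge n$, since then $m_0\le m$.

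For $\mathcal F$ with $m<n$, take the second $f_0$, with $\lambda=m_0/n$ and $J\sim\kappa m_0$. Then $\nu=2^{-d}m_0$, and (4.7) gives
$$h^\alpha/\lambda\asymp\kappa^{-\alpha/d}\varepsilon m_0^{-1/2}\to0,\qquad b\asymp\kappa^{-\alpha/d}\varepsilon.$$

In both cases $J\to\infty$ and $b$ is bounded. Moreover, $b/\varepsilon$ and $\nu/J$ exceed any prescribed constant if $\kappa$ is small. We show that $L$ is at least a constant multiple of $J$.

Let $E_0$ be the event that at least $J/2$ cells have counts $N_c\in[\nu/2J,2\nu/J]$. The inequalities of Chebyshev and Markov give $\mathbb P(E_0^c)\le8J/\nu\le p_0/4$. Condition on the cell memberships, with $E_0$ holding. The configurations in different cells are then independent under $\mathbb P$.

In a cell with such a count, put $Y=\sum_i\Psi_c(X_i)$ and consider the two events
$$E_\pm=\{|Y|\le2\sqrt{N_c},\ \pm Y_1\ge\sqrt{N_c}\}.$$
For uniform points, the central limit theorem bounds their probabilities below by a constant $2c_1>0$ that does not depend on small $\kappa$. On either event,
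$$\prod_i(1+\tau\theta_c\cdot\Psi_c(X_i))=1+\tau\theta_c\cdot Y+O(\tau^2N_c),$$
and $\tau^2N_c\le2b^2/J\to0$. So each event has probability at least $c_1$ under $\mathbb P$. On it, all posterior probabilities are at least $2^{-d-1}$. The posterior mean of $\theta_{c,1}$ has the sign of $Y_1$ and absolute value at least $b/(2\sqrt J)$.

Fix any $x'$. On at least one of $E_+$ and $E_-$, it follows that $\|\pi_{X,c}-\pi_{x',c}\|\ge b/(4\sqrt J)$.

Take $k=\lfloor c_1J/4\rfloor$ in Lemma 5. For $b/\varepsilon$ large we have $s\le b/(4\sqrt J)$. Thus at least $J/2$ cells are $s$-changed independently, each with probability at least $c_1$. By Chernoff's inequality, the probability that fewer than $k$ are changed is at most $e^{-c_1J/16}$.

Apply (6.10) to the event that $E_0$ holds and fewer than $k$ cells are changed. Lemma 5 gives
$$p_0/4\le e^{L-c_1J/16},$$
which proves the first part of Theorem 2.

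6.2. *The case $m/n\to\infty$.* Here Lemma 5 forces the reconstruction to reveal individual observations, with an error much smaller than their typical spacing. This holds whether or not it passes through a finite statistic.

THEOREM 3. *Suppose $m/n\to\infty$, and fix $\eta\in(0,1)$. For large $n$ there is a prior on densities in $\mathcal F\cap\mathcal F_+$ bounded by $2$, and for each $x'\in I^n$ a union $U(x')$ of at most $n$ equal cubes with*
$$\operatorname{vol}U(x')\le C_\eta(n/m)^\beta,$$
*such that the following holds. If $X'$ is any randomization of $X$ whose distribution is within $\varepsilon$ of $P_f^n$ for all these densities, then with probability at least $p_0/4$ the set $U(X')$ contains at least $(1-\eta)n$ of the original observations.*

PROOF OF THEOREM 3. Let $\rho>0$ be small, depending on $\eta$. Use (5.8) with $f_0=1$, and with $\chi=1$ on the set
$$G=\{y:\rho\le|y|_\infty\le1/2-\rho\}.$$
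Take $J\ge n/\rho$ and $k=\lceil\rho n\rceil$. Since $b=\tau\sqrt n=c_0\varepsilon(m/J)^{\alpha/d}$, the number $s$ of Lemma 5 satisfies
$$t:=2s/\tau\le C_\rho(J/m)^{\alpha/(2d)}.$$
If $\alpha\le2$, choose $J\sim\kappa m$, with $\kappa$ so small that $t<\rho$. If $\alpha>2$, choose $J\sim2n/\rho$, so that $t\to0$. In both cases, for large $n$,
$$t<\rho,\qquad n(2t)^d/J\le C_\rho(n/m)^\beta.$$

Let $\tau v_c(x')$ be the mean of $\theta_c$ under $\pi_{x',c}$. It is zero unless $c$ contains a point of $x'$. Define
$$U(x')=\bigcup_{c:\,v_c(x')\ne0}\big(z_c+hv_c(x')+[-th,th]^d\big).$$
This set has the required form and volume.

Call $X_i$ *isolated* if it is alone in its cell $c$ and $y=(X_i-z_c)/h$ lies in $G$. Each observation fails to be isolated with probability at most $C\rho$. Except with probability $C\sqrt\rho\le p_0/4$, at most $\sqrt\rho\,n$ observations fail.

For an isolated observation, the posterior in its cell is $2^{-d}(1+\tau\theta_c\cdot y)$. Its probabilities are at least $2^{-d-1}$, and its mean is $\tau y$. If the cell is not $s$-changed, then $|y-v_c(X')|_\infty\le t$. Since $|y|_\infty\ge\rho>t$, we have $v_c(X')\ne0$, and so $X_i\in U(X')$.

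By Lemma 5, with probability at least $p_0/4$ all but $(\sqrt\rho+\rho)n\le\eta n$ observations lie in $U(X')$. $\square$

For a fixed $x'$, the probability that $U(x')$ contains at least $(1-\eta)n$ observations is at most $2^n[2C_\eta(n/m)^\beta]^{(1-\eta)n}$ when $n$ is large. Theorem 3 and (6.10) therefore give, for both classes,
$$L\ge(1-\eta)\,\beta\,n\log(m/n)-C_\eta n.$$
Since $\eta$ is arbitrary, this completes the proof of Theorem 2. Together with Theorem 1, it establishes (1.2) and (1.3). $\square$
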